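# A Short Proof of Strong Consistency for Nonparametric Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Lijoi, Prünster, and Walker (2005) gave two conditions under which a normal location mixture prior on the real line is strongly consistent at each density in its Kullback–Leibler support. The expected mixing distribution should have a finite mean, and the prior probability that the standard deviation is below about $1/k$ should decay exponentially in $k$ at a sufficiently high rate. We give a self-contained proof of this theorem in about a page. Metric entropy and the summability of prior masses are replaced by one calculus inequality and Hoeffding's bound for the binomial distribution. The key is to test only for a deficit of mass relative to the true density, since such a deficit can be found in a fixed bounded interval. The proof also shows that, given Kullback–Leibler support, any positive exponential rate suffices and the condition on the mean can be dropped.

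KEY WORDS: Bayesian nonparametrics; Density estimation; Hoeffding's inequality; Kullback–Leibler support; Normal mixture model; Strong consistency.

## 1. INTRODUCTION

A Bayesian density estimation procedure is strongly consistent at $f_0$ if, under sampling from $f_0$, the posterior mass of every $L_1$-neighborhood of $f_0$ tends to 1 almost surely. Schwartz (1965) showed that positive prior mass on Kullback–Leibler neighborhoods yields the corresponding property for weak neighborhoods. It does not yield it for $L_1$-neighborhoods, as an example of Barron, Schervish, and Wasserman (1999) demonstrates.

The usual additional hypotheses restrict the size of the model. Barron (1988) required uniformly powerful tests outside a set of exponentially small prior mass. Barron et al. (1999) and Ghosal, Ghosh, and Ramamoorthi (1999) gave conditions in terms of entropy, and the latter authors applied theirs to Dirichlet mixtures of normals. Walker (2004) asked instead that the square roots of the prior masses of a covering be summable.

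Lijoi, Prünster, and Walker (2005) combined an extension of Walker's criterion with the entropy bound of Ghosal et al. (1999) to treat normal mixtures with a general prior on the mixing distribution. Their theorem is the subject of this article. Xing and Ranneby (2009) revisited such mixtures using an entropy weighted by the prior. Recently, Bariletto and Walker (2026) removed all tail conditions on the mixing distribution by controlling the largest likelihood ratio over a sieve. For general mixing priors, however, their prior condition on the standard deviation is stronger than that of Lijoi et al., and they assume a logarithmic moment of $f_0$.

Here we prove the full theorem of Lijoi et al. directly. If a density $f$ is far from $f_0$, then it lacks mass somewhere in a bounded interval that depends only on $f_0$ and the distance. If $f$ is not too rough, the deficit is visible on a union of cells of a grid on that interval. There are only $2^m$ unions of $m$ cells, so all of them can be tested at once when $m$ is a small multiple of the sample size. We never need to know where $f$ puts its excess mass, and so the tails of the mixing distribution play no role.

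The statistical ingredients are classical. Discarding a set of exponentially small prior mass, and testing on a partition whose size is proportional to the sample size, are ideas of Barron (1988, 1989). Our argument is a stripped-down instance of his scheme. Sets on which one density exceeds another are the Scheffé sets of Devroye and Lugosi (2001), and Ghosal et al. (1999) also built their tests from such sets and Hoeffding's inequality. The bound on the denominator of the posterior is that of Schwartz (1965). Our contribution is the reduction of the mixture problem to these ingredients through a one-sided comparison with a single smooth, compactly supported function.

Section 2 states the theorem, compares it with earlier work, and gives examples. Section 3 contains the entire proof.

## 2. THE CONSISTENCY THEOREM

### 2.1 The Mixture Model

Write $\phi_\sigma$ for the $\mathrm N(0,\sigma^2)$ density. Let $\sigma>0$ be a random variable with law $\mu$, and let $\tilde P$ be a random probability measure on $\mathbb R$. The prior $\Pi$ is the law of the random density

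$$
f(x)=\int\phi_\sigma(x-\theta)\,\tilde P(\mathrm d\theta). \tag{1}
$$

The prior guess at the mixing distribution is $P_0=E[\tilde P]$. In the setting of Lijoi et al. (2005), $\tilde P$ is discrete and independent of $\sigma$, and $\mu$ has bounded support. We need none of these restrictions.

### 2.2 A Condition for Strong Consistency

Let $X_1,X_2,\ldots$ be iid with density $f_0$. We write $F$ and $F_0$ for the probability measures with densities $f$ and $f_0$, and $\|\cdot\|$ for the $L_1$-norm. The posterior is

$$
\Pi_n(B)=\frac{\int_B R_n(f)\,\Pi(\mathrm df)}{\int R_n(f)\,\Pi(\mathrm df)},
\qquad
R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}. \tag{2}
$$

Put $K(f_0,f)=\int f_0\log(f_0/f)$. The density $f_0$ belongs to the *Kullback–Leibler support* of $\Pi$ if $\Pi\{f:K(f_0,f)<c\}>0$ for every $c>0$.

**Theorem 1.** *Let $\Pi$ be the prior defined by (1), and let $f_0$ belong to its Kullback–Leibler support. Assume that, for some $\gamma>0$ and some sequence $(\sigma_k)$ with $k\sigma_k\to1$,*

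$$
\mu\{\sigma<\sigma_k\}\le e^{-\gamma k}\quad\text{for all large }k. \tag{3}
$$

*Then for every $\varepsilon>0$ there is $c>0$ such that*

$$
e^{cn}\,\Pi_n\{f:\|f-f_0\|\ge\varepsilon\}\to0\quad\text{a.s. }[F_0^\infty].
$$

*In particular, $\Pi$ is strongly consistent at $f_0$.*

Theorem 1 of Lijoi et al. (2005) assumes Kullback–Leibler support together with (a) $\int|\theta|\,P_0(\mathrm d\theta)<\infty$ and (b) the bound (3) for a sufficiently large $\gamma$. It is therefore a special case.

Their proof imports a summability criterion and an entropy estimate, and then sums over a decomposition of the model by both location and scale. None of these steps appears below. This also avoids two points at which the printed argument needs repair. First, their display (6) bounds the entropy of the $j$th location class uniformly in $j$. In their notation, and for $\delta<1/2$, that class contains $\frac12\phi_\sigma(\cdot-\theta)+\frac12\phi_\sigma(\cdot-a_j)$ for all $|\theta|\le a_j$. Its covering number at a small fixed radius is thus unbounded as $a_j\to\infty$. Second, they deduce from (a) that $P_0\{|\theta|>j\}=O(j^{-1-r})$ for some $r>0$, which fails for a tail of order $1/(j\log^2j)$. Theorem 1 shows that their statement is nevertheless correct.

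The prior condition in theorem 3 of Bariletto and Walker (2026) is

$$
\mu\{\sigma<c_1k^{-r}\}\le c_2e^{-c_3k}\quad\text{for all large }k,
$$

with positive constants $c_1,c_2,c_3$ and $0<r<1$. They also assume $\int\log(1+|x|)f_0(x)\,\mathrm dx<\infty$. Their prior condition implies (3), which corresponds to the endpoint $r=1$, and we need no moment of $f_0$. They have a further result, for a conditionally conjugate Dirichlet process with no tail condition on $\mu$, which is outside the scope of Theorem 1.

### 2.3 Illustrations

In each of the following examples, $f_0$ is assumed to lie in the Kullback–Leibler support of the prior under discussion.

By Markov's inequality, (3) holds with $\sigma_k=1/k$ whenever $\int e^{s/\sigma}\mu(\mathrm d\sigma)<\infty$ for some $s>0$. This covers every gamma prior on $\sigma^{-2}$ or on $\sigma^{-1}$. With such a choice, $\tilde P$ may be any species sampling model, normalized random measure, or neutral to the right process, and there is no need to compute $P_0$. A Dirichlet process with a Cauchy base measure, which violates (a), is one example.

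The proof uses the model only to show that $f$ is continuously differentiable and that, for some $b>0$,

$$
\Pi\{f:\|f'\|>t\}\le e^{-bt}\quad\text{for all large }t. \tag{4}
$$

The conclusion of Theorem 1 therefore holds for every prior with these two properties. For instance, consider a location–scale mixture $f(x)=\int\phi_\sigma(x-\theta)\,\tilde P(\mathrm d\theta,\mathrm d\sigma)$ whose prior guess satisfies $\int e^{s/\sigma}\,\mathrm dP_0<\infty$ for some $s>0$. Then $\int\sigma^{-2}\,\mathrm d\tilde P<\infty$ almost surely, so $f$ is continuously differentiable, and $\|f'\|\le\int\sigma^{-1}\,\mathrm d\tilde P$. Jensen's inequality gives $E[e^{s\|f'\|}]\le\int e^{s/\sigma}\,\mathrm dP_0$, and (4) follows from Markov's inequality.

## 3. THE PROOF

### 3.1 Preliminary Results

Let $\hat F_n$ be the empirical measure of $n$ observations. We use the following inequality of Hoeffding (1963). If the observations are iid from $F$, then for every Borel set $S$ and every $\delta>0$, each of the events $\{\hat F_n(S)\ge F(S)+\delta\}$ and $\{\hat F_n(S)\le F(S)-\delta\}$ has probability at most $e^{-2n\delta^2}$.

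We also need a calculus inequality. Write $u^+=\max(u,0)$.

**Lemma 1.** *Let $u$ be continuously differentiable on $\mathbb R$, with $u\le0$ outside $[-a,a]$. Partition $[-a,a]$ into intervals of length $h$, and let $S$ be the union of those on which $u$ is everywhere positive. Then*

$$
\int_S u\ \ge\ \int_{\mathbb R}u^+-h\|u'\|.
$$

*Proof.* Each remaining interval $I$ contains a point where $u\le0$. Hence $u^+\le\int_I|u'|$ throughout $I$, and $\int_Iu^+\le h\int_I|u'|$. Sum over these intervals. $\square$

### 3.2 Proof of Theorem 1

We first verify (4). Differentiation under the integral sign in (1) shows that $f$ is continuously differentiable, with

$$
\|f'\|\le\|\phi_\sigma'\|=2\phi_\sigma(0)\le1/\sigma.
$$

For $k=\lceil t/2\rceil$ we have $t\sigma_k\to2$ as $t\to\infty$, so $1/t\le\sigma_k$ for large $t$. By (3),

$$
\Pi\{\|f'\|>t\}\le\mu\{\sigma<\sigma_k\}\le e^{-\gamma t/2},
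$$

which is (4) with $b=\gamma/2$.

Now fix $\varepsilon>0$, and put $\delta=\varepsilon/12$ and $B=\{f:\|f-f_0\|\ge\varepsilon\}$. Choose a continuously differentiable function $g$, vanishing outside some interval $[-a,a]$, with $\|g-f_0\|\le\delta$. Such functions are dense in $L_1$. Partition $[-a,a]$ into $m=\lceil n\delta^2\rceil$ intervals of length $h=2a/m$, and let $\mathcal S_n$ be the family of the $2^m$ unions of these intervals. We take $n$ large enough that $h\|g'\|\le\delta$.

*Step 1: Locating the deficit.* Let $f\in B$ satisfy $h\|f'\|\le\delta$. Because $f$ and $f_0$ both integrate to 1,

$$
\int(f_0-f)^+=\tfrac12\|f-f_0\|\ge6\delta.
$$

Thus $u=g-f$ satisfies $\int u^+\ge5\delta$ and $h\|u'\|\le2\delta$. Outside $[-a,a]$ we have $u=-f\le0$. Lemma 1 provides $S\in\mathcal S_n$ with $\int_S(g-f)\ge3\delta$, and so

$$
F_0(S)-F(S)\ge2\delta. \tag{5}
$$

*Step 2: Testing for it.* Consider the event

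$$
T_n=\{\hat F_n(S)\ge F_0(S)-\delta\ \text{ for all }S\in\mathcal S_n\}.
$$

Hoeffding's inequality gives

$$
F_0^n(T_n^c)\le2^me^{-2n\delta^2}\le2e^{-n\delta^2}.
$$

By the Borel–Cantelli lemma, $T_n$ occurs for all large $n$, a.s. $[F_0^\infty]$. On the other hand, if $f$ and $S$ are as in Step 1, then (5) shows that $\hat F_n(S)\ge F(S)+\delta$ on $T_n$. Hoeffding's inequality under $F$ therefore gives

$$
F^n(T_n)\le e^{-2n\delta^2}\quad\text{for all }f\in B\text{ with }h\|f'\|\le\delta. \tag{6}
$$

*Step 3: Bounding the posterior.* Let $N_n$ and $D_n$ be the numerator and denominator of $\Pi_n(B)$ in (2), and let $E_0$ denote expectation under $F_0^\infty$. Both are finite almost surely, because $E_0[D_n]\le1$. By Fubini's theorem and (6),

$$
E_0[\mathbf 1_{T_n}N_n]\le\int_BF^n(T_n)\,\Pi(\mathrm df)\le e^{-2n\delta^2}+\Pi\{\|f'\|>\delta/h\}.
$$

Since $\delta/h\ge n\delta^3/(2a)$, the bound (4) shows that the right side is at most $e^{-3cn}$ for some $c>0$ and all large $n$. Hence $\sum_ne^{2cn}\mathbf 1_{T_n}N_n$ has finite expectation, and its terms tend to 0 almost surely. Because $T_n$ occurs for all large $n$,

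$$
e^{2cn}N_n\to0\quad\text{a.s. }[F_0^\infty]. \tag{7}
$$

Finally, let $U=\{f:K(f_0,f)<c\}$. For each $f\in U$, the strong law of large numbers gives $n^{-1}\log R_n(f)\to-K(f_0,f)>-c$, and so $e^{cn}R_n(f)\to\infty$ almost surely. By Fubini's theorem, for almost every data sequence this divergence holds for $\Pi$-almost every $f\in U$. Since $\Pi(U)>0$, Fatou's lemma yields

$$
e^{cn}D_n\to\infty\quad\text{a.s. }[F_0^\infty]. \tag{8}
$$

Dividing (7) by (8) gives $e^{cn}\Pi_n(B)\to0$ almost surely. $\square$
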